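# Preference-based Reinforcement Learning in Polynomial Time without a Reward Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time guarantees for preference-based reinforcement learning (PbRL) typically require that preferences between policies follow expected rewards, or that the link from rewards to preferences can be stably inverted. A noiseless labeler meets neither requirement, and for a Bradley–Terry labeler the inversion can cost a factor exponential in the horizon. We show that neither is needed to find a von Neumann winner, a policy that no other policy beats. We give a polynomial-time algorithm that finds an $\varepsilon$-approximate winner among all history-dependent policies of an unknown tabular MDP, using $\tilde O(H^2S^2A/\varepsilon^2)$ steps of interaction. It covers noiseless, Bradley–Terry and Thurstone labelers without being told which one it faces, and its complexity does not depend on the size of the rewards. It also covers non-additive and intransitive preferences. For Lipschitz links we obtain an exact characterization: polynomial learning is possible if and only if the link is bounded below by a power function near zero. Finally, for rewards linear in trajectory features, we give a comparison bound that does not depend on the number of states.

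## 1 Introduction

In preference-based reinforcement learning (PbRL), an agent learns from a labeler who says which of two behaviors is better. The attraction is that nobody has to put numbers on outcomes [1]. The theory, however, mostly asks the labeler to reveal such numbers through the frequency of its mistakes.

The first finite-time analysis, by Xu, Wang, Yang, Singh and Dubrawski [2], already met this difficulty. They showed that when transitions are random, a labeler who never errs can rank three policies in a cycle. They therefore assumed that the preference between two policies follows the difference of their expected rewards. They named the von Neumann winner [3] as the alternative, but set it aside because of the exponential number of policies.

Most later work assumes that $\tau$ is preferred to $\tau'$ with probability $\frac12+f(r(\tau)-r(\tau'))$ for a known link $f$. The resulting bounds for MDPs are polynomial in $\kappa=1/\inf f'$, where the infimum runs over the possible reward differences [4–9]. For the Bradley–Terry–Luce (BTL) model with per-step rewards in $[0,1]$ and horizon $H$, we have $\kappa=e^{\Theta(H)}$. For a noiseless labeler, $\kappa=\infty$.

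When the link is unknown or noiseless, the policy of largest expected reward cannot be identified at all [6]. The von Neumann winner is determined by the preferences alone. This leaves the following question.

> **Can a policy that no other policy beats be learned efficiently, even when the preferences do not reveal the rewards?**

**Our Contributions.** We show that it can, in MDPs with $S$ states and $A$ actions.

- We give a polynomial-time algorithm for any labeler who ranks the ways of reaching a state consistently and notices differences that matter later (Theorems 3 and 5). It takes $\tilde O(H^2S^2A/\varepsilon^2)$ steps, which equals the leading term of the best simulator-free bound in [2]. For all the standard links, it needs no knowledge of the link, no bound on the rewards and no gap between them. To our knowledge, no polynomial-time algorithm for this problem was known even for noiseless comparisons of additive rewards.
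- We determine exactly which Lipschitz links allow polynomial learning (Theorem 6). Only the behavior of $f$ at zero matters. Its tails, which determine $\kappa$, play no role.
- For rewards linear in $d$ trajectory features, we bound the number of comparisons by $\mathrm{poly}(d,H,1/\varepsilon)$ (Theorem 7). This algorithm compares only whole executed trajectories, but it is not computationally efficient.

**Related Work.** The closest results are those of Chen et al. [5] and Wang, Liu and Jin [6], who learn von Neumann winners for preference classes of small eluder dimension. For link models their bounds depend on $\kappa$. Their algorithms are not computationally efficient, except for one in [6] that handles preferences depending only on the final state. That case is included in our model.

Gilbert et al. [10, 11] studied the same solution concept through double-oracle methods and fictitious play. Colaço Carr et al. [12] solve it in polynomial time when preferences are between single state–action pairs. With an unknown link, Zhang and Ying [13] prove convergence to a stationary point. For BTL bandits, $\kappa$ has been replaced by a polynomial in the reward range [14] or moved to a lower-order term [15].

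We use several existing ideas:

- self-play with multiplicative weights [16, 3, 17];
- soft value iteration [18], and exponential weights driven by optimistic on-policy estimates [19];
- the approximation of monotone branching programs by narrow ones [20, 21];
- coverability [22] and adaptive reward-free exploration [23];
- for Theorem 7, the inference-dimension argument of Kane, Lovett, Moran and Zhang [24].

The approximations in [20, 21] are made for a fixed input distribution. Here the distribution is generated by a policy that reads the branching program, and the program is itself learned from noisy comparisons. Controlling this feedback is the main step of our proof.

## 2 Problem Setup

**MDP Formulation.** The state space is layered, $\mathcal S=\mathcal S_0\cup\dots\cup\mathcal S_H$, with $\mathcal S_0=\{s_0\}$ and $|\mathcal S|=S$. There are $A\ge2$ actions, and $p(s'\mid s,a)$ is the transition kernel.

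An *edge* is a triple $e=(s,a,s')$ with $s,s'$ in consecutive layers. A *prefix at $s$* is a path of edges from $s_0$ to $s$, and a *suffix at $s$* is a path from $s$ to $\mathcal S_H$. A *trajectory* is a prefix at a state of $\mathcal S_H$. We write $\varnothing$ for the empty path and $uw$ for concatenation.

A policy $\pi$ maps prefixes to distributions over actions. Any mixture of policies is equivalent to such a policy. For a kernel $q$, let $q^\pi(u)$ be the product of the action and transition probabilities along $u$. Let $q^\pi(w\mid u)$ be the same product along a continuation $w$ of $u$.

**Preferences on Trajectories.** The agent may show the labeler two trajectories, or two prefixes at the same state. Answers to different queries are independent, and

$$\phi(u,v)=\Pr[u\text{ is preferred to }v]-\tfrac12=-\phi(v,u).$$

Partial trajectories are also compared in [1, 2], although [2] uses suffixes. In the link models below, appending a common suffix to two prefixes does not change $\phi$. In those models every query can therefore be posed about whole trajectories.

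**PAC learning and sample complexity.** Let $\phi(\pi,\pi')$ be the mean of $\phi(\tau,\tau')$ for independent $\tau\sim p^\pi$ and $\tau'\sim p^{\pi'}$.

**Definition 1.** A policy $\hat\pi$ is an *$\varepsilon$-winner* if $\phi(\pi,\hat\pi)\le\varepsilon$ for every policy $\pi$.

A $0$-winner is a von Neumann winner, and one exists by the minimax theorem. We seek an $\varepsilon$-winner with probability $1-\delta$, where $\varepsilon,\delta\in(0,1)$. As in [2], we count environment steps and comparisons separately. The notation $\tilde O$ hides polylogarithmic factors in $S,A,H,1/\varepsilon,1/\delta$. Running time counts arithmetic operations, including $\exp$ and $\log$.

### 2.1 Preference Probabilities

Even with additive rewards, a winner has to remember the past.

**Proposition 1.** *There is an MDP with additive rewards and noiseless comparisons in which no mixture of Markov policies is an $\varepsilon$-winner for $\varepsilon<1/72$.*

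The quantity to remember is the reward collected so far, which the agent never sees. Our assumption retains only the order that this quantity induces.

**Assumption 1.** *For each state $s$, the prefixes at $s$ carry an unknown total preorder $\preceq$ such that $u\preceq u'$ implies*

$$\phi(u,v)\le\phi(u',v)\qquad\text{and}\qquad\phi(uw,y)\le\phi(u'w,y)$$

*for every prefix $v$ at $s$, suffix $w$ at $s$ and trajectory $y$.*

The first inequality is strong stochastic transitivity among prefixes at one state. The second says that a better start does no harm. Trajectories with different final states need not be ranked transitively.

We also need to measure whether the labeler notices differences that matter later. For prefixes $u,u'$ at the same state, put

$$D(u,u')=\max_{w,y}\,[\phi(uw,y)-\phi(u'w,y)].$$

**Definition 2.** The labeler is *$(\gamma,\xi)$-sensitive* if $\phi(u,u')\le4\gamma$ implies $D(u,u')\le\xi$.

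A *link* is an odd nondecreasing function $f:\mathbb R\to[-\frac12,\frac12]$, not necessarily continuous. It is *subadditive* if $f(x+y)\le f(x)+f(y)$ for $x,y\ge0$. Every link that is concave on $(0,\infty)$ is subadditive. This includes BTL and Thurstone links at any temperature, the clipped linear link, constant error rates, and the noiseless link $\frac12\operatorname{sign}$.

**Proposition 2.** *Assumption 1 holds in both of the following models.*

*(i) Link model. Here $\phi(u,v)=f\big(r(u)-r(v)+J(s_u,s_v)\big)$, where $r$ sums arbitrary real rewards along a path, $s_u$ is the last state of $u$, and $J$ is skew-symmetric. If $f$ is subadditive, the labeler is $(\gamma,8\gamma)$-sensitive for every $\gamma>0$. If $f$ is $L$-Lipschitz, it is $(\gamma,\xi)$-sensitive whenever $4\gamma<f(\xi/L)$.*

*(ii) Ordinal model. Each prefix has a score $z(u)$ in a totally ordered set, with $z(ue)=U_e(z(u))$ for nondecreasing maps $U_e$. The labeler picks the higher score and breaks ties by a fair coin. This labeler is $(\gamma,0)$-sensitive for every $\gamma<1/8$.*

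The usual model is (i) with $J=0$. Taking $r=0$ and a clipped linear link gives arbitrary preferences on final states. Model (ii) includes noiseless comparison of total reward, of the worst step along a path, and of lexicographic objectives.

## 3 PbRL with a Transition Model

We first suppose that the agent has an approximate kernel $\hat p$. Throughout, $\eta=\varepsilon/16$.

Call $\hat p$ *$\eta$-accurate* if, for every policy $\pi$, the measure $(p\wedge\hat p)^\pi$ on trajectories has mass at least $1-\eta$. Here $p\wedge\hat p$ is the entrywise minimum. This implies $\mathrm{TV}(p^\pi,\hat p^\pi)\le\eta$. Rollouts are drawn from a kernel $q$, which may be either $\hat p$ or $p$.

**Soft planning.** For a function $F$ on trajectories, set $V_F(\tau)=F(\tau)$. For a shorter prefix $u$ at $s$, set

$$Q_F(u,a)=\sum_{s'}\hat p(s'\mid s,a)\,V_F\big(u\,(s,a,s')\big),\qquad V_F(u)=\log\frac1A\sum_ae^{Q_F(u,a)}.$$

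The *soft policy* for $F$ is $\pi_F(a\mid u)=\frac1Ae^{Q_F(u,a)-V_F(u)}$.

**Landmarks.** An *estimate* $\hat\phi(u,v)\in[-\frac12,\frac12]$ is computed from $\tilde O(\gamma^{-2})$ fresh comparisons, so that its error is at most $\gamma$ with high probability. At each state $s$ we keep a sorted list $L_s$ of prefixes, called *landmarks*. A formal element $\top$ lies above all of them. We use two binary searches for a prefix $v$ at $s$.

- $\mathsf{match}(v)$. At a landmark $\rho$, compute $\hat\phi(v,\rho)$. If its absolute value is at most $\gamma$, return $\rho$. Otherwise move up if it is positive and down if it is negative. If the search runs out, insert $v$ at the position reached and return $v$.
- $\mathsf{cap}(v)$. Accept a landmark $\rho$ if $\hat\phi(v,\rho)\le3\gamma$, and always accept $\top$. Find by bisection an accepted element whose predecessor was rejected or does not exist, and return it.

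**An optimistic automaton.** If a rollout begins with $v$ followed by the edge $e$, we store the *rule* $(e,\mathsf{match}(v),\mathsf{cap}(ve))$. Informally, a rule $(e,\rho,\rho')$ says that a prefix no better than $\rho$ becomes, after $e$, a prefix no better than $\rho'$.

The rules of the first $t$ rounds define an automaton whose memory $j$ at state $s$ lies in $L_s\cup\{\top\}$:

$$M_t(j,e)=\min\{\rho':\ (e,\rho,\rho')\text{ is a rule and }\rho\succeq j\}.$$

The order is that of the lists, and an empty minimum is $\top$. Let $M_t(j,w)$ be the result of iterating this map along a path $w$, and let $M_t(u)=M_t(\varnothing,u)$.

---

**Algorithm 1. Landmark Self-Play (LSP)**

*Input:* $\hat p$, rollouts from $q$, accuracy $\gamma$, integers $T$ and $m$.

Set $F_1=0$, $L_{s_0}=\{\varnothing\}$ and $\mathsf{match}(\varnothing)=\varnothing$. All other lists start empty. For $t=1,\dots,T$:

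1. Let $\pi_t=\pi_{F_t}$. Draw $\tau_1,\dots,\tau_m$ and $y_t$ independently from $q^{\pi_t}$.
2. Run $\mathsf{match}$ on every nonempty prefix of every $\tau_i$.
3. Then run $\mathsf{cap}$ on the same prefixes, and store the $mH$ resulting rules.
4. Estimate $\hat\phi(\tau_i,y_t)$ for each $i$. For any present or future memory value $j$ at a final state $s$, define
$$G_t(j)=\min\{\hat\phi(\tau_i,y_t):\ \tau_i\text{ ends at }s,\ \mathsf{match}(\tau_i)\succeq j\},$$
where an empty minimum is $\frac12$.
5. Set $F_{t+1}(\tau)=\eta\sum_{k\le t}G_k(M_t(\tau))$.

*Output:* the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_T$.

---

Each $\pi_t$ depends only on the current state and the memory of $M_{t-1}$. It is computed by dynamic programming over these pairs, and it can be executed without the labeler.

For a sufficiently large absolute constant $c_0$, and with $N=(SA)^H$, we set

$$T=\left\lceil\frac{H\log A+\log(4(N+1)/\delta)}{\eta^2}\right\rceil,\qquad\beta=\frac{\eta}{2S^2A(1+H\eta T)},\qquad m=\left\lceil\frac{c_0}\beta\log\frac{SAT}{\beta\delta}\right\rceil.\tag{1}$$

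**Theorem 3.** *Suppose that Assumption 1 holds, the labeler is $(\gamma,\eta/H)$-sensitive with $0<\gamma\le\eta$, and $\hat p$ is $\eta$-accurate. For either choice of $q$, LSP returns an $\varepsilon$-winner with probability at least $1-3\delta/4$. It uses $\tilde O(H^3S^2A/\varepsilon^4)$ rollouts and*

$$\tilde O\!\left(\frac{H^4S^2A}{\varepsilon^4\gamma^2}\right)$$

*comparisons, and runs in time $\mathrm{poly}(S,A,H,1/\varepsilon,1/\gamma,\log(1/\delta))$.*

**Corollary 4.** *In a link model with any unknown subadditive link, LSP with $\gamma=\eta/(8H)$ has this guarantee and uses $\tilde O(H^6S^2A/\varepsilon^6)$ comparisons. In an ordinal model, $\tilde O(H^4S^2A/\varepsilon^4)$ comparisons suffice. Neither bound depends on the rewards or scores.*

The proof shows that $G_t\circ M_t$ is nearly an upper bound on $\phi(\cdot,y_t)$ for every trajectory, and is nearly tight on average under $\pi_t$. These two properties suffice for self-play.

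Tightness is the difficult one. Rounding a prefix up to a nearby sample is harmless if the suffix is independent of the prefix. A policy with memory, however, could choose exactly the suffixes on which the rounding matters. We show that soft policies have little room to do this. As the memory increases, the soft value increases, and that increase bounds the change in the law of the suffix. All suffix laws at a state are therefore dominated by one measure of mass $1+H\eta T$, however many landmarks there are.

## 4 Combining Exploration and Self-Play for General PbRL

### 4.1 Unknown Transitions

An accurate kernel can be learned without the labeler. We use the following form of the reward-free method of [23]. Choose $N_0=\tilde O(HS^2A/\varepsilon^2)$ so that $N_0\ge64\Lambda SAH/\eta^2$, where $\Lambda=S+\log(8SAN_0/\delta)$.

---

**Algorithm 2. Exploration followed by LSP**

For $k=1,\dots,N_0$:

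1. Let $n_k(s,a)$ be the visit counts and $\hat p_k$ the empirical kernel, chosen arbitrarily at unvisited pairs. Put $\zeta_k(s,a)=\min\{1,\sqrt{\Lambda/\max(1,n_k(s,a))}\}$.
2. With $W_k=0$ on $\mathcal S_H$, compute
$$W_k(s)=\max_a\min\Big\{1,\ \zeta_k(s,a)+\sum_{s'}\hat p_k(s'\mid s,a)W_k(s')\Big\}.$$
3. If $W_k(s_0)\le\eta$, leave the loop. Otherwise run one episode using the maximizing actions.

Run LSP with the last kernel $\hat p_k$.

---

**Theorem 5.** *Suppose that Assumption 1 holds and the labeler is $(\gamma,\eta/H)$-sensitive with $0<\gamma\le\eta$. Algorithm 2 returns an $\varepsilon$-winner with probability at least $1-\delta$. Its comparison complexity and running time are as in Theorem 3 and Corollary 4. With $q=\hat p$, its step complexity is*

$$\tilde O\!\left(\frac{H^2S^2A}{\varepsilon^2}\right).$$

*With $q=p$, the labeler sees only trajectories and prefixes that were actually executed, and the step complexity is $\tilde O(H^4S^2A/\varepsilon^4)$.*

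Some form of sensitivity is necessary. For Lipschitz links we can say exactly how much.

**Theorem 6.** *Fix a Lipschitz link $f\not\equiv0$. Consider all MDPs and all real reward functions under the link model with $J=0$. The following are equivalent, where the polynomials may depend on $f$.*

*(a) There are $c,\alpha>0$ such that $f(x)\ge cx^\alpha$ for all $x\in(0,1]$.*

*(b) Some algorithm finds an $\varepsilon$-winner with probability at least $2/3$ using $\mathrm{poly}(S,A,H,1/\varepsilon)$ time, steps and comparisons.*

*(c) Some algorithm that knows $f$ and $p$ does so using $\mathrm{poly}(S,A,H,1/\varepsilon)$ comparisons and unlimited computation.*

### 4.2 Whole Trajectories and Large State Spaces

The self-play argument works with any upper bounds that are tight on-policy. For linear rewards, such bounds can be built from whole executed trajectories.

**Theorem 7.** *Let $\phi(\tau,\tau')=f(\langle\theta,\psi(\tau)-\psi(\tau')\rangle)$, where $f$ is an unknown subadditive link, $\theta\in\mathbb R^d$ is unknown, and the integer features $\psi(\tau)\in\{-B,\dots,B\}^d$ are known. Given an $\eta$-accurate kernel, an $\varepsilon$-winner can be found with probability at least $1-3\delta/4$ from*

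$$\tilde O\!\left(\frac{(H+d)d}{\varepsilon^3}\right)\text{ episodes}\qquad\text{and}\qquad\tilde O\!\left(\frac{(H+d)d^4}{\varepsilon^6}\right)\text{ comparisons}.$$

*All comparisons are between whole executed trajectories. For a noiseless labeler, $\tilde O((H+d)d/\varepsilon^3)$ comparisons suffice. The hidden factors are polylogarithmic in $d,B,H,A,1/\varepsilon,1/\delta$ and do not involve $S$, $\theta$ or $f$.*

Tabular rewards $r(s,a)$ are the case $d=SA$, $B=1$. There the exploration phase of Algorithm 2 supplies the kernel.

### 4.3 Discussion

**Comparing with expected reward.** Let $J=0$. If $f(x)=cx$ on the range of reward differences, an $\varepsilon$-winner is $\varepsilon/c$-optimal in expected reward. Suppose instead that transitions are deterministic, $f$ is concave on $(0,\infty)$, and total rewards differ by at most $R$. Then $f(x)\ge xf(R)/R$ on $[0,R]$, so an $\varepsilon$-winner is $\varepsilon R/f(R)$-optimal. For BTL this is $O((1+R)\varepsilon)$. In general the two objectives differ.

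**Comparing with [2].** Their assumption concerns policies and ours concerns prefixes, and we do not claim that either implies the other. Both sufficient conditions in Proposition 2 of [2] are subadditive link models. When their assumption does hold, their algorithm uses fewer comparisons than ours.

**Approximate assumptions.** The proofs use the labeler only through estimates with error at most $\gamma$. Suppose the true preferences are within $\gamma/2$ of some $\phi$ satisfying our hypotheses. Taking estimates with error $\gamma/2$ then gives an $(\varepsilon+\gamma/2)$-winner.

## 5 Conclusion

A von Neumann winner of a tabular MDP can be learned in polynomial time without recovering rewards or knowing the link, including for noiseless labelers. Two questions remain open. We have not determined the optimal exponents in the comparison complexity. We also do not know whether Theorem 7 has a polynomial-time version for tabular MDPs.

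## Appendix A. Proofs

We write $\hat{\mathbb E}_\pi$ for expectation under $\hat p^\pi$, and put $g_t=\phi(\cdot,y_t)$ and $x_+=\max(x,0)$. Lemmas 8–10 are proved in Appendix B, independently of this appendix.

### A.1 Proof of Proposition 1

A fair coin first gives the agent reward $0$ or $2$, and the two branches then merge into one state. There the agent either takes reward $0$ or gambles. The gamble pays $3$ with probability $1/3$ and $-1$ otherwise. No other action has any effect.

The total reward of any mixture of Markov policies is distributed as a mixture of those of "never gamble" and "always gamble". Let $\pi$ gamble exactly when the first reward was $0$. Its total is $3$, $-1$ or $2$ with probabilities $\frac16,\frac13,\frac12$. With ties broken evenly, it beats "never gamble" and "always gamble" with respective probabilities

$$\tfrac16+\tfrac12\cdot\tfrac34=\tfrac{39}{72}\qquad\text{and}\qquad\tfrac16\cdot\tfrac34+\tfrac13\cdot\tfrac16+\tfrac12\cdot\tfrac23=\tfrac{37}{72}.$$

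Both are at least $\frac12+\frac1{72}$. ∎

### A.2 Proof of Proposition 2

(i) Order the prefixes at each state by $r$. Assumption 1 follows from the monotonicity of $f$. If $f$ is subadditive, then

$$f(x+z)-f(x)\le2f(z_+)\qquad\text{for all }x,z\in\mathbb R.\tag{2}$$

This is clear for $z\le0$. Let $z>0$. If $x$ and $x+z$ have the same sign, subadditivity and oddness bound the left side by $f(z)$. Otherwise both $f(x+z)$ and $-f(x)$ are at most $f(z)$.

Now take $z=r(u)-r(u')$, so that $\phi(u,u')=f(z)$. By (2), $D(u,u')\le2\phi(u,u')_+$, which is the first sensitivity claim. In the Lipschitz case, $f(z)<f(\xi/L)$ forces $z<\xi/L$, and so $D(u,u')\le Lz_+\le\xi$.

(ii) Order the prefixes by score. Appending a suffix preserves this order, which gives Assumption 1. If $\phi(u,u')<\frac12$, then $u\preceq u'$, and hence $D(u,u')\le0$. ∎

### A.3 Proof of Theorem 3 and Corollary 4

Each list has at most $Tm$ entries, so LSP makes $O(TmH\log(Tm))$ estimates. By (1), $T=\tilde O(H/\varepsilon^2)$ and $m=\tilde O(H^2S^2A/\varepsilon^2)$. This gives the stated numbers of rollouts and comparisons. Planning involves at most $S(Tm+1)$ pairs of a state and a memory value, so the running time is polynomial.

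By Hoeffding's inequality, with probability at least $1-\delta/4$ all estimates have error at most $\gamma$. We work on this event and on the event of Lemma 10 for all rounds. We verify conditions (C1)–(C3) of Lemma 9 with

$$b_t(\tau)=G_t(M_t(\tau)).$$

The total failure probability is then at most $3\delta/4$.

**The two searches.** By Assumption 1, $u\preceq v$ implies $\phi(u,v)\le\phi(v,v)=0$. Hence $\hat\phi(v,\rho)>\gamma$ implies $v\succ\rho$, and $\hat\phi(v,\rho)<-\gamma$ implies $v\prec\rho$. By induction, every list is strictly increasing in the true order. Moreover,

$$|\phi(v,\mathsf{match}(v))|\le2\gamma,\qquad\phi(v,\mathsf{cap}(v))\le4\gamma\ \text{ if }\mathsf{cap}(v)\ne\top.\tag{3}$$

**Condition (C1).** Raising $j$ shrinks the sets that define $M_t(j,e)$ and $G_k(j)$, so both are nondecreasing in $j$. Adding rules can only lower $M_t(j,e)$. Induction along $u$ gives $M_t(u)\preceq M_{t-1}(u)$. Therefore

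$$F_{t+1}=\eta\sum_{k<t}G_k\circ M_t+\eta b_t\le F_t+\eta b_t.$$

**Condition (C2).** Put $\xi=\eta/H$. By its definition, $D$ satisfies the triangle inequality and $D(ue,ve)\le D(u,v)$. By Assumption 1, $D(u,v)\le0$ when $u\preceq v$.

We claim that if $u$ has $h$ edges and $M_T(u)\neq\top$, then $D(u,M_T(u))\le2h\xi$. This is trivial for $h=0$. Let $j=M_T(u)$ and suppose $M_T(ue)\ne\top$. Then $M_T(ue)=\mathsf{cap}(ve)$ for some rule with $\mathsf{match}(v)\succeq j$. In particular $j\ne\top$. By (3) and sensitivity,

$$\begin{aligned}D(ue,\mathsf{cap}(ve))&\le D(u,j)+D(j,\mathsf{match}(v))+D(\mathsf{match}(v),v)+D(ve,\mathsf{cap}(ve))\\&\le2h\xi+0+\xi+\xi.\end{aligned}$$

This proves the claim.

Now fix a trajectory $\tau$ and a round $k$, and let $j=M_T(\tau)$. If the minimum defining $G_k(j)$ is empty, then $G_k(j)=\frac12\ge g_k(\tau)$. Otherwise $G_k(j)=\hat\phi(\tau_i,y_k)$ for a rollout of round $k$ with $\mathsf{match}(\tau_i)\succeq j$. The claim and (3) give $D(\tau,\tau_i)\le(2H+1)\xi$, so

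$$g_k(\tau)\le g_k(\tau_i)+3\eta\le G_k(j)+4\eta.$$

Summing over $k$ gives (C2).

**Condition (C3).** Fix a round $t$, and use the lists as they stand after its step 2. For any prefix $u$ at $s$, let $\ell(u)$ be the least $\rho\in L_s$ with $\phi(u,\rho)\le2\gamma$, or $\top$ if there is none. By Assumption 1, $\ell$ is nondecreasing. Also $\ell(\varnothing)=\varnothing$.

Let $v$ be a nonempty prefix of one of $\tau_1,\dots,\tau_m$. By (3), $\ell(v)\preceq\mathsf{match}(v)$. Every landmark $\rho\succeq\ell(v)$ has $\phi(v,\rho)\le2\gamma$, so $\mathsf{cap}$ accepts it whenever it is tested. The predecessor of $\mathsf{cap}(v)$, if there is one, therefore lies strictly below $\ell(v)$. Thus $\mathsf{cap}(v)\preceq\ell(v)$. The stored rules now give

$$M_t(\ell(v),e)\preceq\ell(ve)\qquad\text{whenever }ve\text{ is a prefix of some }\tau_i.\tag{4}$$

Define $Y(j,w)=G_t(M_t(j,w))$. It is nondecreasing in $j$ and takes values in $[-\frac12,\frac12]$. Put

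$$E(u,e,w)=Y\big(M_t(\ell(u),e),w\big)-Y\big(\ell(ue),w\big).$$

For $0\le h<H$, write $\tau=u_he_hw_h$, where $u_h$ has $h$ edges. Since $Y(M_t(j,e),w)=Y(j,ew)$, the following sum telescopes:

$$b_t(\tau)-g_t(\tau)=\sum_{h=0}^{H-1}E(u_h,e_h,w_h)+\big[G_t(\ell(\tau))-g_t(\tau)\big].\tag{5}$$

Fix an edge $e=(s,a,s')$ and a suffix $w$ at $s'$. The first term of $E(u,e,w)$ is a nondecreasing function of $u$, and the second is a nondecreasing function of $ue$. By (4), $E(v,e,w)\le0$ for each sampled prefix $ve$. Lemma 10(i) gives

$$\sum_uq^{\pi_t}(ue)\,E(u,e,w)_+\le\beta.\tag{6}$$

Next we sum over suffixes. For a prefix $u'$ at $s'$,

$$F_t(u'w)=\eta\sum_{k<t}G_k\big(M_{t-1}(j,w)\big),\qquad j=M_{t-1}(u').$$

This is nondecreasing in $j$, so the functions $w\mapsto F_t(u'w)$ are totally ordered pointwise. By Lemma 8(iii), $\nu_{s'}(w)=\max_{u'}\hat p^{\pi_t}(w\mid u')$ has total mass at most $C=1+H\eta T$.

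Let $\mu=(p\wedge\hat p)^{\pi_t}$. For either choice of $q$ we have $\mu(uew)\le q^{\pi_t}(ue)\,\nu_{s'}(w)$. Multiplying (6) by $\nu_{s'}(w)$ and summing over $w$ gives

$$\sum_{u,w}\mu(uew)\,E(u,e,w)_+\le C\beta.\tag{7}$$

For the last term of (5), fix a final state $s$. The functions $G_t\circ\ell$ and $\min(g_t+\gamma,\frac12)$ are nondecreasing on the trajectories ending at $s$. On each such $\tau_i$ the first is at most the second, because $\mathsf{match}(\tau_i)\succeq\ell(\tau_i)$. Since $\mu\le q^{\pi_t}$, Lemma 10(ii) gives

$$\sum_{\tau\text{ ending at }s}\mu(\tau)\,\big(G_t(\ell(\tau))-g_t(\tau)-\gamma\big)_+\le\beta.\tag{8}$$

There are at most $S^2A$ edges and at most $S$ final states. The measure $\hat p^{\pi_t}-\mu$ is nonnegative with mass at most $\eta$, and $b_t-g_t\le1$. Combining (5), (7) and (8),

$$\hat{\mathbb E}_{\pi_t}[b_t-g_t]\le\eta+\gamma+(S^2AC+S)\beta\le3\eta.$$

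This gives (C3), and Theorem 3 follows from Lemma 9.

The first part of Corollary 4 follows from Proposition 2(i). In an ordinal model, take $\gamma=\eta$. Every value of $\phi$ lies in $\{-\frac12,0,\frac12\}$. Rounding the average of $\tilde O(1)$ answers therefore makes all estimates exact with probability at least $1-\delta/4$. ∎

### A.4 Proof of Theorem 5

It suffices to show that, with probability at least $1-\delta/4$, the stopping test succeeds for some $k$ and the resulting kernel is $\eta$-accurate. Theorem 3 then applies, and the step counts follow from the values of $N_0$, $T$ and $m$.

The empirical law of $n$ samples on at most $S$ points has total variation error greater than $x$ with probability at most $2^Se^{-2nx^2}$. This follows by applying Hoeffding's inequality to each subset. A union bound over $(s,a)$ and $n\le N_0$ shows that, with probability at least $1-\delta/8$,

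$$\mathrm{TV}\big(p(\cdot\mid s,a),\hat p_k(\cdot\mid s,a)\big)\le\zeta_k(s,a)\qquad\text{for all }k,s,a.$$

Assume this event. The kernel $p\wedge\hat p_k$ loses mass at most $\zeta_k(s,a)$ at $(s,a)$, and it is dominated by $\hat p_k$. By backward induction, under any policy and from any prefix at $s$, the total mass lost is at most $W_k(s)$. So $W_k(s_0)\le\eta$ implies that $\hat p_k$ is $\eta$-accurate.

For the maximizing action $a$ at $s$, the bound $0\le W_k\le1$ gives

$$W_k(s)\le2\zeta_k(s,a)+\sum_{s'}p(s'\mid s,a)W_k(s').$$

Let $X_k\in[0,H]$ be the sum of $\zeta_k$ along episode $k$, with $X_k=0$ if that episode is not run. For each episode that is run, $W_k(s_0)\le2\,\mathbb E[X_k\mid\text{past}]$.

A pair is visited at most once per episode, and $\sum_{i=0}^{n-1}\max(1,i)^{-1/2}\le3\sqrt n$. By Cauchy–Schwarz, $\sum_kX_k\le3\sqrt{\Lambda SAHN_0}$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/8$ the sum of the conditional means exceeds $\sum_kX_k$ by at most $H\sqrt{\Lambda N_0}\le\sqrt{\Lambda SAHN_0}$.

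If the test never succeeded, we would have $\eta N_0<8\sqrt{\Lambda SAHN_0}$. This contradicts the choice of $N_0$. ∎

### A.5 Proof of Theorem 6

Suppose (a) holds, and let $L\ge1$ be a Lipschitz constant of $f$. Take $\gamma=\min\{\eta,\frac c8(\eta/(LH))^\alpha\}$. Proposition 2(i) and Theorem 5 give (b). Clearly (b) implies (c).

To prove that (c) implies (a), fix $R>0$ with $f(R)>0$, and let $\varepsilon=f(R)/4$. For an integer $k\ge2$, take $H=A=k^2$ and one state per layer. In each layer, one action chosen independently and uniformly at random has reward $2R/H$, and the others have reward $0$.

Call a path *lucky* if it contains at least $k$ rewarded actions. A fixed path is lucky with probability at most $\binom HkH^{-k}\le1/k!$. Any other path has reward in $[0,2R/k]$.

Consider an algorithm making at most $n$ comparisons. Couple its true run with a run in which every answer is a fair coin. In the second run, the queries and the output are independent of the rewards. That run shows the labeler a lucky path with probability at most $2n/k!$. On a query with no lucky path, the two answers can be coupled to differ with probability at most $f(2R/k)$. So the runs differ with probability at most $2n/k!+nf(2R/k)$.

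By Markov's inequality, with probability at least $1-2/k!$, the output of the second run produces a lucky trajectory with probability less than $\frac12$. The all-rewarded trajectory has reward $2R$. It therefore beats such a policy by at least $f(R)/2>\varepsilon$. Success with probability $2/3$ thus requires $\frac23\le(2n+2)/k!+nf(2R/k)$, and hence

$$n+1\ge\tfrac15\min\big\{k!,\ 1/f(2R/k)\big\}.\tag{9}$$

Suppose (a) fails. Since $f$ is monotone, for every $\alpha>0$ there are arbitrarily small $x>0$ with $f(x)\le x^\alpha$. For $k=\lceil2R/x\rceil$ we get $f(2R/k)\le(2R/(k-1))^\alpha$. By (9), $n=\Omega(k^\alpha)$ for infinitely many $k$. Here $\alpha$ is arbitrary, $\varepsilon$ is fixed, and $S,A,H\le k^2+1$. So (c) fails. ∎

### A.6 Proof of Theorem 7

Let $r(\tau)=\langle\theta,\psi(\tau)\rangle$. Choose $k=O(d\log(2dB))$ with $2^k>(4kB+1)^d$. Set $m=\lceil2k/\eta\rceil$ and $\gamma=\eta/(12k)$. Define $T$ by (1) with $N=(2B+1)^d$.

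**The algorithm.** Start with $F_1=0$. In round $t$, execute $\pi_t=\pi_{F_t}$ to obtain $\tau_1,\dots,\tau_m,y_t$. Estimate $\phi$ to accuracy $\gamma$ on all ordered pairs of these trajectories.

Call $\psi(\tau_j)-\psi(\tau_i)$ a *step* if $\hat\phi(\tau_i,\tau_j)\le\gamma$. Say that $\tau_i$ *certifies* a trajectory $\tau$ if $\psi(\tau_i)-\psi(\tau)$ is a sum of at most $3k$ steps, with repetitions allowed. Let $b_t(\tau)$ be the least value of $\hat\phi(\tau_i,y_t)$ over the certifying $\tau_i$, or $\frac12$ if there is none. Put $F_{t+1}=F_t+\eta b_t$. At the end, output the uniform mixture of the $\pi_t$.

This uses $T(m+1)$ episodes and $\tilde O(Tm^2/\gamma^2)$ comparisons. For a noiseless labeler, sorting determines all the required values with $\tilde O(m)$ comparisons per round. These are the stated bounds.

All estimates are accurate with probability at least $1-\delta/4$. We check the conditions of Lemma 9 on this event. Condition (C1) holds by definition.

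**Condition (C2).** Each step $x$ satisfies $f((-\langle\theta,x\rangle)_+)\le2\gamma$. If $\tau_i$ certifies $\tau$, subadditivity gives $f((r(\tau)-r(\tau_i))_+)\le6k\gamma$. By (2), $g_t(\tau)\le g_t(\tau_i)+\eta$. Hence $b_t\ge g_t-2\eta$.

**Condition (C3).** Define $b_t^*$ in the same way as $b_t$, but using the exact values $g_t(\tau_i)$ and the *true steps*, namely those with $r(\tau_i)\le r(\tau_j)$. With accurate estimates every true step is a step, so $b_t\le b_t^*+\gamma$.

We adapt the pigeonhole argument of [24]. Take any $2k+1$ trajectories in order of nonincreasing reward, with feature vectors $x_1,\dots,x_{2k+1}$. Put $\Delta_l=x_{2l}-x_{2l+1}$ for $1\le l\le k$. The $2^k$ subset sums of the $\Delta_l$ lie in $\{-2kB,\dots,2kB\}^d$, so two of them coincide. Thus $\Delta_i=\sum_{l<i}c_l\Delta_l$ for some $i$ and some $c_l\in\{-1,0,1\}$. It follows that

$$x_1-x_{2i}=(x_{2i-1}-x_{2i+1})+\sum_{l<i}\big[(x_{2l-1}-x_{2l})+(1-c_l)\Delta_l\big].$$

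The right side is a sum of at most $3k$ true steps, none of which involves trajectory $2i$. So the first trajectory certifies trajectory $2i$ using only the others.

Condition on the past and on $y_t$, and fix $z\in[-\frac12,\frac12]$. Among $m+1$ independent draws from $p^{\pi_t}$, call a draw $\tau$ *bad* if $g_t(\tau)\le z<b_t^*(\tau)$, where $b_t^*$ is built from the other $m$ draws. There are at most $2k$ bad draws. Otherwise one of them would be certified by another, whose $g_t$-value is at most $z$.

By exchangeability, a given draw is bad with probability at most $2k/(m+1)\le\eta$. Integrating over $z$ shows that

$$Z_t=\mathbb E_{\tau\sim p^{\pi_t}}\big(b_t^*(\tau)-g_t(\tau)\big)_+\in[0,1]$$

has conditional mean at most $\eta$. By the Azuma–Hoeffding inequality, $\frac1T\sum_tZ_t\le2\eta$ with probability at least $1-\delta/4$. Finally, $\hat{\mathbb E}_{\pi_t}[b_t-g_t]\le\eta+\gamma+Z_t$. This gives (C3), and Lemma 9 completes the proof. ∎

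## Appendix B. Auxiliary Lemmas

**Lemma 8 (soft policies).** *Let $F$ and $F'$ be functions on trajectories.*

*(i) $V_F(\varnothing)\ge\hat{\mathbb E}_\pi F-H\log A$ for every policy $\pi$.*

*(ii) $V_{F'}(\varnothing)-V_F(\varnothing)\le\log\hat{\mathbb E}_{\pi_F}e^{F'-F}$.*

*(iii) Suppose $F$ takes values in an interval of length $R$. Suppose also that the functions $w\mapsto F(uw)$, for $u$ a prefix at $s$, are totally ordered pointwise. Then*

$$\sum_w\max_{u\text{ at }s}\hat p^{\pi_F}(w\mid u)\le1+HR.$$

*Proof.* Part (i) follows by backward induction from $V_F(u)\ge\max_aQ_F(u,a)-\log A$.

For (ii), the definitions give

$$e^{V_{F'}(u)-V_F(u)}=\sum_a\pi_F(a\mid u)\,e^{Q_{F'}(u,a)-Q_F(u,a)}.$$

By Jensen's inequality, the right side is at most the mean of $e^{V_{F'}-V_F}$ after one more step of $\pi_F$ under $\hat p$. Iterating proves (ii).

For (iii), list the prefixes at $s$ as $u^1,\dots,u^n$ so that $F(u^iw)\le F(u^{i+1}w)$ for all $w$. Put $P_i=\hat p^{\pi_F}(\cdot\mid u^i)$. Fix $i<n$. For a path $x$ starting at $s$, define

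$$\Gamma(x)=V_F(u^{i+1}x)-V_F(u^ix),\qquad\Gamma(x,a)=Q_F(u^{i+1}x,a)-Q_F(u^ix,a).$$

Both are nonnegative, since the soft recursion is monotone. As above,

$$e^{\Gamma(x)}=\sum_a\pi_F(a\mid u^ix)\,e^{\Gamma(x,a)}.$$

Jensen's inequality gives $\Gamma(x)\ge\sum_a\pi_F(a\mid u^ix)\Gamma(x,a)$. Thus $\Gamma$ is a supermartingale under $P_i$.

Let $x_h$ be the first $h$ edges of a suffix $w$, and let $a_h$ be its next action. The laws $P_i$ and $P_{i+1}$ have the same support, and the transition probabilities cancel in their ratio. Hence

$$\log\frac{P_i(w)}{P_{i+1}(w)}=\sum_h\big[\Gamma(x_h)-\Gamma(x_h,a_h)\big]\le\sum_h\Gamma(x_h),$$

where the sum has at most $H$ terms. Using $1-e^{-z}\le z$,

$$\mathrm{TV}(P_i,P_{i+1})=\mathbb E_{P_i}\Big(1-\frac{P_{i+1}}{P_i}\Big)_+\le\sum_h\mathbb E_{P_i}\Gamma(x_h)\le H\big[V_F(u^{i+1})-V_F(u^i)\big].$$

Finally, $\max_iP_i\le P_1+\sum_{i<n}(P_{i+1}-P_i)_+$. Summing over $w$ and telescoping gives the bound $1+H[V_F(u^n)-V_F(u^1)]\le1+HR$. ∎

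**Lemma 9 (self-play with upper bounds).** *Let $\hat p$ be $\eta$-accurate and let $q\in\{p,\hat p\}$. Suppose there are at most $N$ distinct functions $\phi(\tau,\cdot)$, and define $T$ by (1). Let $F_1=0$, let $F_t$ be determined before round $t$, and let $\pi_t=\pi_{F_t}$. Given the past, draw $y_t$ from $q^{\pi_t}$.*

*Outside an event of probability at most $\delta/4$, the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_T$ is an $\varepsilon$-winner whenever there are functions $b_t$ with values in $[-\frac12,\frac12]$ such that*

- *(C1) $F_{t+1}\le F_t+\eta b_t$ for all $t$;*
- *(C2) $F_{T+1}\ge\eta\sum_t(g_t-4\eta)$;*
- *(C3) $\frac1T\sum_t\hat{\mathbb E}_{\pi_t}[b_t-g_t]\le4\eta$.*

*Proof.* Given the past, the mean of $g_t(\tau)$ is within $\eta$ of $\mathbb E_{y\sim p^{\pi_t}}\phi(\tau,y)$. The conditional mean of $\hat{\mathbb E}_{\pi_t}g_t$ is at most $\eta$, because $\phi$ has mean zero on two independent draws from the same law. We apply the Azuma–Hoeffding inequality $N+1$ times. With probability at least $1-(N+1)e^{-2T\eta^2}\ge1-\delta/4$,

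$$\frac1T\sum_tg_t(\tau)\ge\mathbb E_{y\sim p^{\hat\pi}}\phi(\tau,y)-2\eta\ \text{ for all }\tau,\qquad\frac1T\sum_t\hat{\mathbb E}_{\pi_t}g_t\le2\eta.\tag{10}$$

By Lemma 8(ii), (C1) and Hoeffding's lemma,

$$V_{F_{t+1}}(\varnothing)-V_{F_t}(\varnothing)\le\eta\,\hat{\mathbb E}_{\pi_t}b_t+\eta^2/8.$$

Since $V_{F_1}(\varnothing)=0$, summing and using (C3) and (10) gives $V_{F_{T+1}}(\varnothing)/(\eta T)\le7\eta$.

For any policy $\pi$, Lemma 8(i), (C2) and (10) give

$$\frac{V_{F_{T+1}}(\varnothing)}{\eta T}\ge\frac1T\sum_t\hat{\mathbb E}_\pi g_t-4\eta-\frac{H\log A}{\eta T}\ge\big(\phi(\pi,\hat\pi)-3\eta\big)-5\eta.$$

Here we also used $\mathrm{TV}(p^\pi,\hat p^\pi)\le\eta$. Thus $\phi(\pi,\hat\pi)\le15\eta\le\varepsilon$. ∎

**Lemma 10 (monotone inequalities generalize).** *With $m$ as in (1), with probability at least $1-\delta/4$ the following hold in every round of LSP. They hold simultaneously for all $\preceq$-nondecreasing functions $\chi,\chi'$ with values in $[-\frac12,\frac12]$.*

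*(i) Let $e=(s,a,s')$, with $\chi$ defined on the prefixes at $s$ and $\chi'$ on those at $s'$. If $\chi(v)\le\chi'(ve)$ whenever $ve$ is a prefix of some $\tau_i$, then*

$$\sum_uq^{\pi_t}(ue)\,\big(\chi(u)-\chi'(ue)\big)_+\le\beta.$$

*(ii) Let $\chi,\chi'$ be defined on the trajectories ending at a final state $s$. If $\chi(\tau_i)\le\chi'(\tau_i)$ for every $\tau_i$ ending at $s$, then*

$$\sum_{\tau\text{ ending at }s}q^{\pi_t}(\tau)\,\big(\chi(\tau)-\chi'(\tau)\big)_+\le\beta.$$

*Proof.* We use the $\varepsilon$-net theorem [25]. For a family of sets of VC dimension at most $2$, a sample of $O(\beta^{-1}\log(1/(\beta\delta')))$ independent points meets every member of probability greater than $\beta$, with probability at least $1-\delta'$.

Fix $e$. Consider the sets of trajectories $uew$ for which $u$ lies in a given upward-closed set and $ue$ lies in a given downward-closed set. This family is fixed in advance. Each member has the form $X\cap X'$, where $X$ and $X'$ come from two chains of nested sets.

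The family cannot shatter three points. If it did, each point would be the only one of the three omitted by some $X$ or some $X'$. But a chain can single out at most one point in this way. The same argument applies to intersections of an upward-closed and a downward-closed set of trajectories ending at $s$.

Given the past, the rollouts of a round are independent draws from $q^{\pi_t}$. We apply the net theorem with a union bound over the $T$ rounds and the at most $S^2A+S$ families.

In (i), for each $z$ the set $\{uew:\chi'(ue)\le z<\chi(u)\}$ belongs to the family and contains no $\tau_i$. Its probability is therefore at most $\beta$. Integrating over $z\in[-\frac12,\frac12]$ proves (i). Part (ii) follows in the same way from the sets $\{\tau:\chi'(\tau)\le z<\chi(\tau)\}$. ∎
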